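# Metamorphosis at large penalty: one sink and one source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metamorphosis between compactly supported square-integrable images on the plane, with velocity operator $(\mathrm{id}-\alpha^2\Delta)^3$, as the penalty $\sigma^{-2}$ on changes of intensity tends to infinity. The distance is at most $c_2\log(1/\sigma)+O(1)$, where $c_2\approx13.89\,\alpha^2$ is explicit and independent of the images. Equality holds when each image takes an intensity that the other lacks, and the optimal velocity is then asymptotically a travelling pair of one point sink and one point source. For every pair of images, the unmatched part of the template is asymptotically sent to a single point, and that of the target comes from a single point. For piecewise constant images with smooth disjoint contours, regions do not merge in the limit, and a change of topology costs at least $c_1\log(1/\sigma)-O(1)$ with $c_1\approx10.03\,\alpha^2$. This bound is attained when two discs are matched to one disc of the same intensity.

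**Keywords:** Shape analysis; Metamorphosis; Geodesic distance.

## 1 Introduction

*Metamorphosis* [10, 14, 15] compares a *template* image $I_0$ with a *target* $I_1$ by transporting intensities along a flow and allowing them to change on the way. It relaxes diffeomorphic matching [2, 5], where the template can only be transported. A penalty $\sigma^{-2}$ sets the price of changing an intensity.

Bock and Cotter [4] compute metamorphoses by a space-time finite element method, for $\sigma^{-2}=1$ and $\sigma^{-2}=10^5$. When a template with two modes is matched to a target with one, they see two outcomes: the modes merge, or one of them vanishes. In some of their one-dimensional examples the larger penalty favours merging, and they leave the dependence on $\sigma$ for later study. We ask what the geodesics do as $\sigma\to0$ when no diffeomorphism matches the images, and in particular whether regions end up merging.

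We first fix notation. An *image* is a compactly supported function in $L^2(\mathbb R^2)$. We let $V=H^3(\mathbb R^2;\mathbb R^2)$ with
$$\|v\|_V^2=\langle Lv,v\rangle,\qquad L=(\mathrm{id}-\alpha^2\Delta)^3,\qquad\alpha>0.$$
A *path* on $[0,T]$ is a pair $(u,z)\in L^2([0,T],V)\times L^2([0,T]\times\mathbb R^2)$. The velocity $u$ generates a flow $\varphi_t$ of $C^1$ diffeomorphisms [5, 16]. We read $\partial_tI+u\cdot\nabla I=z$ along streamlines, so the path joins $I_0$ to $I_1$ if
$$I_1\circ\varphi_T-I_0=\int_0^Tz_t\circ\varphi_t\,dt\quad\text{a.e.}\tag{1}$$
The metamorphosis distance is given by an infimum over such paths on $[0,1]$:
$$d_\sigma(I_0,I_1)^2=\inf_{(u,z)}\int_0^1\|u_t\|_V^2+\sigma^{-2}\|z_t\|_{L^2}^2\,dt.\tag{2}$$
Up to constant weights this is the functional of [4], posed on the plane instead of the unit square.

As in [4], we separate an *inner problem*, in which the velocity is fixed, from the *outer problem* of choosing it. Section 2.1 estimates how much mismatch a given flow can absorb. Section 2.2 treats the outer problem, section 2.3 treats piecewise constant images, and section 2.4 gives examples. Section 3 lists what remains open. With the constants $c_1<c_2$ defined in (4), we prove the following as $\sigma\to0$.

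- For all images, $d_\sigma\le c_2\log(1/\sigma)+O(1)$ (theorem 4). Along geodesics, the mismatch concentrates at one sink and one source (theorem 6).
- If neither essential range contains the other, then $d_\sigma=c_2\log(1/\sigma)+O(1)$, and the optimal velocity approaches an explicit dipole. The same holds for a dense set of pairs of smooth images (theorem 7).
- For piecewise constant images with smooth disjoint contours, two template regions cannot both supply a fixed fraction of a bounded target region of their intensity (corollary 8). If the regions are nested or labelled differently, then $d_\sigma\ge c_1\log(1/\sigma)-O(1)$, and this is sharp (theorem 10).

The absence of merging comes from a comparison of constants. Feeding two separate sinks, or closing a gap along a curve, costs at least $\sqrt2\,c_1\log(1/\sigma)$ to leading order. Since $\sqrt2\,c_1\approx14.18\,\alpha^2$ exceeds $c_2$, it is cheaper to destroy the whole template while growing the whole target.

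We now relate this to earlier work. Existence of geodesics and the elimination of $z$ along streamlines go back to Trouvé and Younes [14], and the inner problem is solved explicitly in [4]. The convergence theory of [3, 6] concerns fixed $\sigma$. More explicit descriptions of geodesics are available for point-like objects: see [8] for colliding landmarks, [12] for discrete measures, and [9] for Dirac varifolds, including limits of the weight parameter. Bounding a distance by the logarithm of a Jacobian is a familiar device for diffeomorphism groups, see e.g. [1]. Our sinks and sources are the first-order kernel derivatives of [13].

Since flows can contract exponentially, a logarithmic cost is to be expected. Our contribution is the exact constants, the bounded remainder and the resulting description of geodesics. We know of no earlier results of this kind for image metamorphosis.

## 2 The Large Penalty Limit

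Every path can be reparametrised by arc length, and $d_\sigma$ is the infimum of the lengths of paths. Except in explicit constructions, we use this parametrisation.

**Assumption.** Paths satisfy $\|u_t\|_V^2+\sigma^{-2}\|z_t\|_{L^2}^2=1$ for a.e. $t\in[0,T]$, so that $T$ is their length.

A path is *almost minimal* if $T\le d_\sigma(I_0,I_1)+1$. This includes all minimizers of (2), after rescaling time. Constants $C,c>0$ may depend on $\alpha$ and the images, but not on $\sigma$ or the path. We take $\sigma$ small, and $|\cdot|$ is the operator norm on matrices.

The distance is symmetric, satisfies the triangle inequality and is invariant under rigid motions. Taking $u=0$ gives $d_\sigma(I,I')\le\|I-I'\|_{L^2}/\sigma$. Taking $z=0$ shows that a fixed compactly supported smooth isotopy moves any image by a distance $O(1)$.

Let $g$ be the fundamental solution of $L$ and let $k=-\Delta g$. With $\rho=|x|/\alpha$ and the modified Bessel functions $K_\nu$,
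$$g(x)=\frac1{8\pi\alpha^2}\int_0^\infty s\,e^{-s-\rho^2/4s}ds=\frac{\rho^2K_2(\rho)}{16\pi\alpha^2},\qquad k(x)=\frac{2\rho K_1(\rho)-\rho^2K_0(\rho)}{16\pi\alpha^4}.\tag{3}$$
Since $k$ has integral zero and decays, its minimum is negative. Its radial derivative is a positive multiple of $\rho K_1-4K_0$. At a zero of this function we have $\rho=4K_0/K_1<4$, so the slope there is $K_1(4-\rho^2/4)>0$. The minimum is therefore attained at a unique radius $r_*$, and it is nondegenerate in the radial variable. Define
$$\kappa_1^2=k(0)=\frac1{8\pi\alpha^4},\qquad\kappa_2^2=2\big(k(0)-\min k\big),\qquad c_1=\frac2{\kappa_1},\qquad c_2=\frac4{\kappa_2}.\tag{4}$$
Since $-k(0)\le\min k<0$, we have
$$\sqrt2\,\kappa_1<\kappa_2\le2\kappa_1.\tag{5}$$
Numerically, $r_*\approx3.53\,\alpha$ and $\kappa_2\approx1.444\,\kappa_1$. The proofs do not use these decimal values.

The field $w_x=\nabla g(\cdot-x)\in V$ is a *sink* at $x$. The reproducing property of $g$ gives
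$$\langle v,w_x\rangle_V=-\operatorname{div}v(x),\qquad\langle w_x,w_y\rangle_V=k(x-y).\tag{6}$$
The *dipole* $W_{x,y}=(w_x-w_y)/\kappa_2$ thus has norm at most $1$, with equality exactly when $|x-y|=r_*$.

Finally, let $f=g(0)-g$. This function is comparable to $\min\{1,|x|^2\}$, and $f(x)\sim\kappa_1^2|x|^2/4$ as $x\to0$. We fix
$$\theta=\tfrac5{14},\qquad2\epsilon=\big(1-\sqrt{193/196}\,\big)\kappa_1.$$

**Lemma 1 (Kernel inequalities).** *Let $\|v\|_V\le1$, let $x,y\in\mathbb R^2$ and let $n$ be a unit vector. Then:*

1. *$|\operatorname{div}v(x)|\le\kappa_1$ and $|\operatorname{div}v(x)-\operatorname{div}v(y)|\le\kappa_2$.*
2. *$|n\cdot\nabla v(x)\,n|+\theta|\operatorname{div}v(y)|\le\kappa_1-2\epsilon$.*
3. *If $x\ne y$ and $i,j\in\{0,1\}$, then*
$$\big|\nabla\log f(y-x)\cdot(v(y)-v(x))-i\operatorname{div}v(x)-j\operatorname{div}v(y)\big|\le\sqrt2\,\kappa_1.$$

*Proof.* Part 1 follows from (6).

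Write $\|\cdot\|_L$ for the scalar version of the norm. Then $\|\partial_ng\|_L^2=-\partial_n^2g(0)=\kappa_1^2/2$, so
$$|n\cdot\nabla v(x)\,n|\le\frac{\kappa_1}{\sqrt2}\|n\cdot v\|_L,\qquad|\partial_n^2g|\le\frac{\kappa_1^2}2.$$
Expanding the divergence in the frame $n,n^\perp$ bounds the left side of part 2 by
$$\frac{\kappa_1}{\sqrt2}\Big((1+\theta)\|n\cdot v\|_L+\theta\|n^\perp\cdot v\|_L\Big)\le\kappa_1\sqrt{\frac{(1+\theta)^2+\theta^2}2}=\kappa_1\sqrt{\frac{193}{196}}.$$

For part 3, evaluate $f$ and its derivatives at $y-x$, and put $q=|\nabla f|^2/f$. The first term is $\langle v,\lambda\rangle_V$, where
$$\lambda=\big(g(\cdot-y)-g(\cdot-x)\big)\nabla\log f(y-x).$$
We have $\|\lambda\|_V^2=2q$ and $\operatorname{div}\lambda(x)=\operatorname{div}\lambda(y)=q$. By (6) and $k=\Delta f$,
$$\|\lambda+iw_x+jw_y\|_V^2=\begin{cases}2q,&i+j=0,\\ \kappa_1^2,&i+j=1,\\ 2\kappa_1^2+2f\,\Delta\log f,&i+j=2.\end{cases}$$
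Since $f\ge0$ and $\nabla^2f\le\kappa_1^2/2$, Taylor's formula gives $q\le\kappa_1^2$.

It remains to show that $\Delta\log f\le0$ away from the origin. In the plane this says that $\log f$ is concave in $\log\rho$. Substituting $s=e^\tau$ in (3) gives
$$8\pi\alpha^2f=\int_{\mathbb R}e^{2\tau-e^\tau}h(2\log\rho-\tau)\,d\tau,\qquad h(\tau)=1-\exp(-e^\tau/4).$$
The first factor is log-concave. So is $h$, because $(\log h)'=a/(e^a-1)$ with $a=e^\tau/4$ is decreasing. A convolution of log-concave functions is log-concave [11], which finishes the proof. ∎

### 2.1 Inner Problem

Fix a path from $I_0$ to $I_1$. Write $\varphi=\varphi_T$, $\Phi_t=\det\nabla\varphi_t$ and $j_t=\inf\Phi_t$. The *mismatch*, in template and in target coordinates, is
$$\delta=I_1\circ\varphi-I_0,\qquad\tilde\delta=\delta\circ\varphi^{-1},\qquad m_0=\int\delta^2,\qquad m_1=\int\tilde\delta^2.$$
We also define
$$\Theta_1=\kappa_1T+\log j_T,\qquad\Theta_2=\kappa_2T-\log\frac{\sup\Phi_T}{\inf\Phi_T},\qquad N(x)=\sup_{0\le t\le T}e^{\epsilon t}j_t^{-\theta}|\nabla\varphi_t(x)|.$$
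Since $\partial_t\log\Phi_t=(\operatorname{div}u_t)\circ\varphi_t$, lemma 1 gives $\Theta_1,\Theta_2\ge0$. These two quantities measure how far the flow falls short of a perfect sink and of a perfect dipole.

**Proposition 2 (Mismatch estimates).** *Let $E=\sigma^2T^2e^{\kappa_1T/\sqrt2}$. With $C$ depending only on $\alpha$,*
$$m_0\le C\sigma^2e^{\kappa_1T-\Theta_1/5},\tag{7a}$$
$$m_0m_1\le C\sigma^4e^{\kappa_2T-\Theta_2/5},\tag{7b}$$
$$\int\delta^2|\nabla\varphi|=\int\tilde\delta^2|\nabla\varphi^{-1}|\le CE,\tag{7c}$$
$$\iint\delta(x)^2\delta(y)^2\min\{1,|\varphi(x)-\varphi(y)|^2\}\,dx\,dy\le CE^2,\tag{7d}$$
$$\int\delta^2N\le C\sigma^2e^{\kappa_1T}.\tag{7e}$$

*Proof.* Let $\ell(t)=\int_0^t\|u_s\|_Vds$, $\ell=\ell(T)$ and $b=T-\ell$. Splitting $1=\|u_t\|_V+(1-\|u_t\|_V)$ shows that, for $a>0$,
$$\int_0^Te^{-a\ell(t)}dt\le\frac1a+b,\qquad\int_0^Te^{-a(\ell-\ell(t))}dt\le\frac1a+b.\tag{8}$$
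Let $\gamma=\int_0^T\Phi_t^{-1}dt$, the weight in the solution of the inner problem [4, 14], and define the measure $\mu=\delta^2\gamma^{-1}dx$. By (1) and Cauchy–Schwarz, $\delta^2\le\gamma\int_0^T(z_t\circ\varphi_t)^2\Phi_t\,dt$. Hence
$$\mu(\mathbb R^2)\le\int_0^T\|z_t\|_{L^2}^2dt=\sigma^2\int_0^T\big(1-\|u_t\|_V^2\big)dt\le2\sigma^2b.\tag{9}$$
Each estimate now follows from a pointwise bound involving $\gamma$.

*Proof of (7a).* Put $p=\ell-\ell(s)$. By lemma 1, $-\log\Phi_s(x)$ is at most $\kappa_1(\ell-p)$, and also at most $\kappa_1T-\Theta_1+\kappa_1p$. Averaging with weights $4/5$ and $1/5$ gives
$$-\log\Phi_s(x)\le\kappa_1T-\tfrac15\Theta_1-\tfrac45\kappa_1b-\tfrac35\kappa_1p.$$
By (8), $\gamma\le C(1+b)e^{-4\kappa_1b/5}e^{\kappa_1T-\Theta_1/5}$. Now use $m_0=\int\gamma\,d\mu$ and (9). The exponential in $b$ absorbs the powers of $b$.

*Proof of (7b).* We have $\gamma(x)\gamma(y)\Phi_T(y)=\iint e^{H(s,t)}ds\,dt$, where
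$$H(s,t)=\int_0^T\Big(\mathbf 1_{\tau>t}\operatorname{div}u_\tau(\varphi_\tau(y))-\mathbf 1_{\tau<s}\operatorname{div}u_\tau(\varphi_\tau(x))\Big)d\tau.$$
If $\nu\in\{0,1,2\}$ of the indicators vanish, then by lemma 1 and (5) the integrand is at most $(\kappa_2-\nu(\kappa_2-\kappa_1))\|u_\tau\|_V$. With $p=\ell-\ell(s)+\ell(t)$, this gives $H\le\kappa_2\ell-(\kappa_2-\kappa_1)p$. Comparison with $H(T,0)$ gives $H\le\kappa_2T-\Theta_2+\kappa_1p$. The same averaging yields
$$H\le\kappa_2T-\tfrac15\Theta_2-\tfrac45\kappa_2b-\big(\tfrac45\kappa_2-\kappa_1\big)p.$$
The last bracket is positive by (5). Integrate $e^H$ in $s,t$ using (8), and then against $\mu\otimes\mu$ using (9).

*Proof of (7c) and (7d).* Integrating part 3 of lemma 1 along two streamlines, with $i=\mathbf 1_{\tau<s}$ and $j=\mathbf 1_{\tau<t}$, gives
$$\frac{f(\varphi(y)-\varphi(x))}{f(y-x)\,\Phi_s(x)\Phi_t(y)}\le e^{\sqrt2\kappa_1T}.$$
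Therefore
$$\gamma(x)\gamma(y)f(\varphi(y)-\varphi(x))\le T^2e^{\sqrt2\kappa_1T}f(y-x).$$
Integration against $\mu\otimes\mu$ gives (7d). Letting $y\to x$ gives $\gamma|\nabla\varphi|\le Te^{\kappa_1T/\sqrt2}$, and hence the bound in (7c). The equality there follows from $|A^{-1}||\det A|=|A|$ for $2\times2$ matrices.

*Proof of (7e).* Fix a unit vector $\xi$ and write $\log\big(|\nabla\varphi_t(x)\xi|\,\Phi_t(y)^{-\theta}\Phi_s(x)^{-1}\big)$ as an integral over $\tau$. Let $n$ be the direction of $\nabla\varphi_\tau(x)\xi$. For $\tau<t$, the streamline of $x$ contributes $-n^\perp\cdot\nabla u_\tau\,n^\perp$ if $\tau<s$, and $n\cdot\nabla u_\tau\,n$ otherwise. The streamline of $y$ contributes $-\theta\operatorname{div}u_\tau$.

By lemma 1, the integrand is thus at most $(\kappa_1-2\epsilon)\|u_\tau\|_V$ for $\tau<t$. It is at most $\kappa_1\|u_\tau\|_V$ for $t<\tau<s$, and it vanishes for $\tau>\max\{s,t\}$. The integral is therefore at most
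$$\kappa_1\ell-\epsilon\ell(t)-\epsilon(\ell-\ell(s)).$$
Since $\ell(t)\ge t-b$, (8) gives $\gamma N\le C(1+b)e^{-(\kappa_1-\epsilon)b}e^{\kappa_1T}$. Now apply (9). ∎

The next lemma is needed only in section 2.3. It expresses that a flow is nearly affine on small sets, so a curve that stays short cannot come to enclose a large part of the template.

**Lemma 3 (Enclosed area).** *Let $\Gamma\subset Q$ be nonempty compact sets and let $l_t=\operatorname{diam}\varphi_t(\Gamma)$. Suppose that $l_T\le1$ and that $\varphi(Q)$ lies within distance $C_0l_T^2$ of the convex hull of $\varphi(\Gamma)$. Then, with $C$ depending only on $\alpha$ and $C_0$,*
$$|Q|\le C(l_0^2+X),\qquad X=\frac{l_T^{1/\theta}}{j_T}+\int_0^T\frac{l_t^{1/\theta}}{j_t}\,dt.$$

*Proof.* Assume $|Q|>0$, and let $x_0$ minimize $\Phi_T$ on $Q$. For $Y=\Gamma$ or $Y=Q$, let $A_t(Y)$ be the largest area of a triangle with vertices in $\varphi_t(Y)$, divided by $\Phi_t(x_0)$. The area of a compact planar set is at most four times that of its largest triangle, so
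$$|Q|\le4A_0(Q),\qquad|Q|\le4A_T(Q).$$
The hypothesis gives $A_T(Q)\le A_T(\Gamma)+Cl_T^3/j_T\le A_T(\Gamma)+CX$.

We have $V\subset C^{1,4/5}$ and $2+\frac45=1/\theta$. Expanding $u_t$ about $\varphi_t(x_0)$, we see that the signed area $a_t$ spanned by three particles of $Q$ satisfies
$$\big|\dot a_t-\operatorname{div}u_t(\varphi_t(x_0))\,a_t\big|\le C\big(\operatorname{diam}\varphi_t(Q)\big)^{1/\theta}.$$
Thus $A_t(\Gamma)$ and $A_t(Q)$ change at rate at most $C(\operatorname{diam}\varphi_t(Q))^{1/\theta}/j_t$.

Suppose that $A_t(Q)\le4A_t(\Gamma)$. Then the points of $\varphi_t(Q)$ have barycentric coordinates bounded by $4$ relative to a largest triangle of $\varphi_t(\Gamma)$, so $\operatorname{diam}\varphi_t(Q)\le Cl_t$. Consequently, on an interval $[t_0,T]$ where this inequality holds, both quantities change by at most $CX$.

If $A_T(Q)>C'X$ with $C'$ large enough, the inequality holds at $T$ and improves to $A_t(Q)\le2A_t(\Gamma)$ on any such interval. By continuity it persists to $t=0$, and $|Q|\le Cl_0^2$. Otherwise $|Q|\le4C'X$. ∎

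### 2.2 Outer Problem

#### Upper Bounds

**Theorem 4 (Universal upper bound).** *For any two images,*
$$d_\sigma(I_0,I_1)\le c_2\log(1/\sigma)+C.$$

*Proof.* Choose $x_*$ with $|x_*|=r_*/2$, and put $y_*=-x_*$ and $W=W_{x_*,y_*}$. Then $\|W\|_V=1$. Since $\nabla g$ is odd, $W$ takes the same value $v$ at $x_*$ and $y_*$. The symmetric matrix $\nabla W(x_*)=-\nabla W(y_*)$ has trace $-\kappa_2/2$. It is negative definite, because
$$\kappa_2\,n\cdot\nabla W(x_*)\,n=\partial_n^2g(0)-\partial_n^2g(2x_*)=-\tfrac12\|\partial_ng-\partial_ng(\cdot-2x_*)\|_L^2<0.$$

Let $\psi_t$ be the flow of $W-v$. For $t\ge0$, $\psi_t$ contracts a small disc $B^-$ about $x_*$ exponentially, and $\psi_{-t}$ does the same to a small disc $B^+$ about $y_*$. As $\operatorname{div}W$ is Hölder continuous,
$$\det\nabla\psi_t\le Ce^{-\kappa_2t/2}\ \text{ on }B^-,\qquad\det\nabla\psi_{-t}\le Ce^{-\kappa_2t/2}\ \text{ on }B^+.$$
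At cost $O(1)$ we may assume that $I_0$ is supported in $B^-$ and $I_1$ in $B^+$. Let $S=c_2\log(1/\sigma)$ and
$$J_t=I_0\circ\psi_{-t}+I_1\circ\psi_{S-t},\qquad0\le t\le S.$$
These images are supported in $B^-\cup B^+$, and
$$\|J_0-I_0\|_{L^2}^2+\|J_S-I_1\|_{L^2}^2\le Ce^{-\kappa_2S/2}=C\sigma^2.$$
It therefore suffices to show that $d_\sigma(J_0,J_S)\le S+C$.

The images $\hat J_t=J_t(\cdot-tv)$ are transported by the unit field $W(\cdot-tv)$. To undo the drift, we turn around halfway. Let $R(x)=Sv-x$ be the half-turn about $Sv/2$, and follow the chain
$$J_0\ \to\ \hat J_{S/2}\ \to\ \hat J_{S/2}\circ R\ \to\ \hat J_S\circ R=J_S(-\,\cdot)\ \to\ J_S.$$
The first and third steps cost at most $S/2$ each. The other two rotate an image supported in a disc of fixed radius about the centre of that disc, so they cost $O(1)$. ∎

If something only has to be removed, one sink suffices. Write $B_r$ for the disc of radius $r$ about the origin.

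**Proposition 5 (A single sink).** *Let $J$ be an image that is constant along each radius of $B_3$, and let $h$ be an image supported in $B_1$. Then $d_\sigma(J+h,J)\le c_1\log(1/\sigma)+C$.*

*Proof.* We keep $J$ clear of the sink by dilating it slowly. Let $J$ be supported in $B_{r_0}$, with $r_0>3$. Choose smooth radial cut-offs $\chi$ and $\zeta$ with disjoint compact supports, such that $\chi=1$ on $B_1$ and $\zeta=1$ on $\{3\le|x|\le r_0\}$. Put $S=c_1\log(1/\sigma)$, $R(t)=(1+\min\{t,S-t\})^{1/8}$ and
$$u_t(x)=\kappa_1^{-1}\chi(x/R)\nabla g(x)+\frac{\dot R}R\,\zeta(x/R)\,x.$$
The two terms are orthogonal in $V$, because $L$ is local. Since $g$ and its derivatives decay exponentially,
$$\|u_t\|_V^2\le1+Ce^{-R/2\alpha}+CR^2\dot R^2.$$
The last two terms have bounded integrals over $[0,S]$, so $\int_0^S\|u_t\|_Vdt\le S+C$.

In the variable $x/R(t)$, particles move radially, and those in $\{3\le|x|\le r_0\}$ are at rest. As $R(0)=R(S)=1$, the flow carries $J$ back to itself.

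On $B_1$ the velocity is $\nabla g/\kappa_1$. This field contracts $B_1$ exponentially and has divergence $-\kappa_1$ at the origin. Hence $\Phi_S\le Ce^{-\kappa_1S}=C\sigma^2$ on $B_1$. The transported $h$ has $L^2$ norm $O(\sigma)$ and can be removed at cost $O(1)$. ∎

#### Structure of Geodesics

Fix $\eta$ with $0<\eta<2-2\sqrt2\,\kappa_1/\kappa_2$, which is possible by (5). By theorem 4, every almost minimal path satisfies
$$E\le C\sigma^\eta.\tag{10}$$

**Theorem 6 (One sink and one source).** *For any two images and any almost minimal path, there are points $p,q\in\mathbb R^2$, depending on the path, such that*
$$\int\delta^2\min\{1,|\varphi-p|^2\}+\int\tilde\delta^2\min\{1,|\varphi^{-1}-q|^2\}+\int\delta^2|\nabla\varphi|\le C\sigma^\eta.$$

*Proof.* The third term is bounded by (7c) and (10). For the first, assume $m_0>0$. Averaging (7d) over $y$ with weight $\delta(y)^2$ gives a point $p=\varphi(y)$ for which this term is at most $CE^2/m_0$. It is also at most $m_0$, and hence at most $CE$. The second term is the first term of the reversed path. ∎

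Theorem 4 is sharp when both the sink and the source are needed. We say that $I_1$ *has a feature that $I_0$ lacks* if one of the following holds.

**(a)** The essential range of $I_1$ is not contained in that of $I_0$.

**(b)** Both images are Lipschitz, and $I_1$ has two strict local extrema whose values are not local extreme values of $I_0$.

Two images are *incomparable* if each has a feature that the other lacks. Such pairs are dense among pairs of smooth images. Indeed, a function has only countably many local extreme values, so it suffices to add two small bumps of suitable heights outside each support.

**Theorem 7 (The travelling dipole).** *If $I_0$ and $I_1$ are incomparable, then*
$$d_\sigma(I_0,I_1)=c_2\log(1/\sigma)+O(1).$$
*For small $\sigma$, every almost minimal path has two streamlines $x_t,y_t$ such that*
$$\int_0^T\|u_t-W_{x_t,y_t}\|_V^2+\min\big\{1,(|x_t-y_t|-r_*)^2\big\}\,dt\le C.\tag{11}$$

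*Proof.* We first show that $m_1\ge c$ for almost minimal paths and small $\sigma$. In case (a) this is immediate, since
$$m_1\ge\int\operatorname{dist}(I_1,\operatorname{ess\,ran}I_0)^2>0.$$

In case (b), suppose that $m_1\to0$ along a sequence $\sigma\to0$. We have $|\nabla(\tilde\delta^3)|\le C\tilde\delta^2(1+|\nabla\varphi^{-1}|)$. By (7c) and (10), it follows that $\tilde\delta^3\to0$ in $W^{1,1}(\mathbb R^2)$.

Let $y_0$ be one of the two extrema, say a maximum, with value $a$. Then $a\ne0$, because $0$ is a local extreme value of $I_0$. Choose a small $r>0$ and then $\beta>0$ so that $I_1\le a$ for $|y-y_0|\le2r$, and $I_1\le a-2\beta$ for $r\le|y-y_0|\le2r$. By Fubini's theorem there are discs $B$ about $y_0$, with radii in $[r,2r]$, such that $\sup_{\partial B}|\tilde\delta|\to0$. Eventually, therefore,
$$I_0<a-\beta\quad\text{on }\varphi^{-1}(\partial B).$$

Since $m_1\to0$, there are points $y\to y_0$ with $I_0(\varphi^{-1}(y))\to a$. Their preimages lie in the support of $I_0$, so along a subsequence they converge to a point $x_0$ with $I_0(x_0)=a$. Let $U$ be the component of $\{I_0>a-\beta\}$ containing $x_0$. The connected set $\varphi(U)$ meets $B$ and avoids $\partial B$, so it lies in $B$.

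As $x_0$ is not a local maximum of $I_0$, the set $U$ contains a fixed disc on which $I_0\ge a+c$. On this disc $|\delta|\ge c$, and $\varphi$ maps it to within $2r$ of $y_0$. The same argument applies to the other extremum. For small $r$, the two discs bound the left side of (7d) from below, contradicting (10).

Thus $m_1\ge c$, and by symmetry $m_0\ge c$. Now (7b) gives
$$\kappa_2T\ge4\log(1/\sigma)+\Theta_2/5-C.$$
Together with theorem 4, this proves the formula for $d_\sigma$ and shows that $\Theta_2\le C$.

Choose $x,y$ with $\log(\Phi_T(y)/\Phi_T(x))\ge\kappa_2T-C$. Put $x_t=\varphi_t(x)$, $y_t=\varphi_t(y)$ and $W_t=W_{x_t,y_t}$. By (6), $\int_0^T(1-\langle u_t,W_t\rangle_V)\,dt\le C$. Since $\|u_t\|_V\le1$,
$$2\big(1-\langle u_t,W_t\rangle_V\big)\ge\|u_t-W_t\|_V^2+1-\|W_t\|_V^2.\tag{12}$$
Finally, $1-\|W_t\|_V^2=2(k(x_t-y_t)-\min k)/\kappa_2^2$. The radial minimum of $k$ is negative, unique and nondegenerate, so (11) follows. ∎

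By (11), the speeds $|\dot x_t|$ and $|\dot y_t|$ differ from the constant $|v|>0$ in the proof of theorem 4 by functions bounded in $L^2(0,T)$. The sink and the source therefore travel along curves of length comparable to $\log(1/\sigma)$, although the images have fixed supports.

### 2.3 Piecewise Constant Images

A *cartoon* is an image determined by finitely many disjoint smooth Jordan curves, its *contours*. It is constant on each component of their complement, and it takes different values on the two sides of each contour. We call these components *regions*. Distinct regions with the same value are a positive distance apart.

The *tree* of a cartoon has the regions as vertices and the contours as edges. It is rooted at the unbounded region and labelled by the values. Isomorphisms must preserve the root and the labels. Cartoons with isomorphic trees are related by a compactly supported smooth isotopy. This follows by induction on the depth from the isotopy theorem for embedded discs [7, Chapter 8].

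Let $I_0,I_1$ be cartoons with trees $\mathcal T_0,\mathcal T_1$. Let $M$ be the set of points $x$ such that $x$ and $\varphi(x)$ do not lie in regions of equal value. Then $|\delta|\ge c$ almost everywhere on $M$.

**Corollary 8 (No merging).** *Let $F\ne F'$ be regions of $I_0$ and let $G$ be a bounded region of $I_1$, all with the same value. Along almost minimal paths,*
$$\min\big\{|\varphi(F)\cap G|,\ |\varphi(F')\cap G|\big\}\le C\sigma^\eta.$$

*Proof.* Let $h$ be a Lipschitz function equal to $1$ on $F$ and to $0$ on the other regions of $I_0$ with that value. The gradient of $h\circ\varphi^{-1}$ vanishes on $G\setminus\varphi(M)$. By (7c) and (10), its norm in $L^1(G)$ is at most $C\sigma^\eta$. By the Poincaré inequality, $h\circ\varphi^{-1}$ is within $C\sigma^\eta$ of a constant in $L^1(G)$. This constant differs from $0$ or from $1$ by at least $1/2$. ∎

For the exact cost of a change of topology, we must also exclude a hybrid strategy, in which a region first shrinks and then merges with another at a small scale. Lemma 3 serves this purpose.

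**Lemma 9 (Persistence of the tree).** *Suppose that $\mathcal T_0$ has at least as many vertices as $\mathcal T_1$. Suppose also that there is a sequence of paths from $I_0$ to $I_1$ with $\sigma\to0$, $\sigma^2e^{\kappa_1T}\le C$ and $m_0\to0$. Then the trees are isomorphic.*

*Proof.* Here $E\to0$, so proposition 2 gives
$$|M|\to0,\qquad\int_M|\nabla\varphi|\to0,\qquad\int_MN\le C.\tag{13}$$

*Step 1: a map between the trees.* Let $F$ be a region of $I_0$. Choose a bounded Lipschitz function $h$ taking distinct constant values on those regions of $I_1$ that have the value of $F$. By (13), $\nabla(h\circ\varphi)\to0$ in $L^1(F)$. Along a subsequence, $h\circ\varphi$ therefore converges to a constant in $L^1_{\rm loc}(F)$. Since $|M|\to0$, there is a region $\pi F$ of $I_1$, with the value of $F$, such that
$$|Y\setminus\varphi^{-1}(\pi F)|\to0\quad\text{for every compact }Y\subset F.\tag{14}$$

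*Step 2: a separating curve.* Let $P$ lie strictly between $F_1$ and $F_2$ in $\mathcal T_0$. Some compact annulus in $P$ is foliated by curves that are parallel to a contour and separate $F_1$ from $F_2$. By (13), (14) and Fubini's theorem, we can choose one such curve $\Lambda$ for each $\sigma$ so that, with $\Gamma=\Lambda\setminus\varphi^{-1}(\pi P)$,
$$\operatorname{length}\Gamma\to0,\qquad\int_{\Lambda\cap M}|\nabla\varphi|\to0,\qquad\int_{\Lambda\cap M}N\le C.$$
Eventually $\Gamma\subset M$. Otherwise $\varphi(\Lambda)$ would meet both $\pi P$ and another region of the same value, and $\varphi(\Lambda\cap M)$ would have length at least $c$. Hence the length of $\varphi(\Gamma)$ tends to zero, and
$$\lambda_t:=j_t^{-\theta}\int_\Gamma|\nabla\varphi_t|\le\min\big\{Ce^{-\epsilon t},\ e^{2\kappa_1t}\operatorname{length}\Gamma\big\}.\tag{15}$$

*Step 3: caps.* Let $U$ be a component of $\mathbb R^2\setminus\overline{\pi P}$. Its boundary is one contour, and its regions form one component of $\mathcal T_1\setminus\{\pi P\}$. The set $\varphi(\Lambda)\cap U$ consists of at most countably many short arcs with endpoints on $\partial U$. Write their closures as $\varphi(\Gamma_i)$.

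Each arc, together with the short piece of $\partial U$ between its endpoints, bounds a closed Jordan domain $\varphi(Q_i)$. Since $\partial U$ is smooth, the pairs $\Gamma_i\subset Q_i$ satisfy the hypothesis of lemma 3 with a fixed $C_0$. Summing over $i$ and using (15) with dominated convergence gives
$$\sum_i|Q_i|\le C\Big(\lambda_0^2+\lambda_T^{1/\theta}+\int_0^T\lambda_t^{1/\theta}dt\Big)\to0.$$

Replace each arc of $\varphi(\Lambda)\cap U$ by its piece of $\partial U$. The resulting closed curve avoids $U$, so its winding number is constant on $U$, and is zero if $U$ is unbounded. Finitely many replacements do not change the winding number on $U\setminus\bigcup_i\varphi(Q_i)$. Neither does their uniform limit. This set therefore lies on one side of $\varphi(\Lambda)$, and on the outside if $U$ is unbounded.

If $\pi F_1\subset U$, then by (14) this set eventually contains the image of a point of $F_1$. The same holds for $F_2$. We conclude:

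- (i) $\pi F_1$ and $\pi F_2$ do not lie in the same component of $\mathcal T_1\setminus\{\pi P\}$;
- (ii) if $\pi F_1$ lies in an unbounded $U$, then $F_1$ lies outside $\Lambda$.

*Step 4: conclusion.* Suppose that $\pi F_1=\pi F_2$ with $F_1\ne F_2$. These regions have the same value, so they are not adjacent. The neighbour $P$ of $F_1$ on the way to $F_2$ has a different value, so $\pi P\ne\pi F_1$. This contradicts (i). Thus $\pi$ is injective, and hence bijective.

By (i), $\pi$ maps non-adjacent vertices to non-adjacent vertices. The two trees have equally many edges, so $\pi$ also preserves adjacency.

Finally, let $\pi F_1$ be the root of $\mathcal T_1$ and let $F_2$ be the root of $\mathcal T_0$. Both $F_1$ and $F_2$ have value $0$. If they differ, some $P$ lies between them and $\Lambda$ encloses $F_1$, contradicting (ii). ∎

A *branch* of a tree is a vertex other than the root, together with all its descendants.

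**Theorem 10 (Least cost of a change of topology).** *Let $I_0,I_1$ be cartoons.*

1. *If their trees are isomorphic, then $d_\sigma(I_0,I_1)=O(1)$.*
2. *Otherwise, $d_\sigma(I_0,I_1)\ge c_1\log(1/\sigma)-C$.*
3. *Suppose that $\mathcal T_1$ is obtained from $\mathcal T_0$ by removing one or more branches, all attached to one remaining vertex or to two adjacent remaining vertices. Then*
$$d_\sigma(I_0,I_1)=c_1\log(1/\sigma)+O(1).$$
*For small $\sigma$, every almost minimal path then has a streamline $x_t$ with*
$$\int_0^T\|u_t-w_{x_t}/\kappa_1\|_V^2\,dt\le C.$$

*Proof.* Part 1 follows from the isotopy noted above.

For part 2, we may assume by symmetry that $\mathcal T_0$ has at least as many vertices as $\mathcal T_1$. If the bound fails, there are paths with $\sigma^2e^{\kappa_1T}\to0$. Then $m_0\to0$ by (7a), and lemma 9 gives a contradiction.

For part 3, choose a cartoon $J$ with tree $\mathcal T_1$ as follows. If the branches are attached to one vertex, let $B_3$ lie in that region. If they are attached to two, let the common contour cross $B_3$ along a diameter, with no other contour meeting $B_3$. Inserting small copies of the branches in $B_1$ gives a cartoon $J+h$ with tree $\mathcal T_0$. Part 1 and proposition 5 give the upper bound, and part 2 gives the lower bound.

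Almost minimal paths now satisfy $\sigma^2e^{\kappa_1T}\le C$, so lemma 9 forces $m_0\ge c$ for small $\sigma$. By (7a), $\Theta_1\le C$. Hence some streamline satisfies $\int_0^T(1-\langle u_t,w_{x_t}\rangle_V/\kappa_1)\,dt\le C$, and we conclude as in (12). ∎

### 2.4 Examples

Table 1 applies theorems 7 and 10. A *bump* is a smooth nonnegative radial function with compact support that is strictly decreasing where it is positive. Within each image, the discs or bumps have disjoint closures.

**Table 1.** The distance up to $O(1)$, and the limiting velocity.

| Template | Target | $d_\sigma$ | Velocity |
|---|---|---|---|
| Two discs of value $1$ | One disc of value $1$ | $c_1\log(1/\sigma)$ | Sink |
| An annulus of value $1$ | A disc of value $1$ | $c_1\log(1/\sigma)$ | Sink |
| A disc of value $1$ | The same disc with value $1.01$ | $c_2\log(1/\sigma)$ | Dipole |
| Bumps of heights $1$ and $2$ | Bumps of heights $1.1$ and $2.1$ | $c_2\log(1/\sigma)$ | Dipole |

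The first row is the model case of merging. By corollary 8, one of the two discs supplies a vanishing part of the target. The last two rows show that a slight change of contrast is asymptotically about 39% more expensive than removing a component or a hole.

## 3 Summary

We studied the large penalty limit of planar metamorphosis for the operator $(\mathrm{id}-\alpha^2\Delta)^3$. For all compactly supported images, the mismatch left by a geodesic concentrates at one sink and one source. For cartoons, this rules out merging. We found the distance up to a bounded error, together with the limiting velocity, for incomparable images and for cartoons that differ by the removals in theorem 10.

The classification is not complete. For the remaining pairs of cartoons with different trees, we only know that the limit points of $d_\sigma/\log(1/\sigma)$ lie in $[c_1,c_2]$. We do not know whether intermediate values occur. We have also not treated bounded domains or other dimensions. Part 3 of lemma 1 uses the planar kernel, and proposition 5 needs room to move the rest of the image away from the sink.

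These results do not contradict the merging observed in [4], which concerns a bounded domain, a fixed mesh and moderate $\sigma$. The exponent $\eta$ is at most about $0.04$, so corollary 8 may become effective only for very small $\sigma$. Moreover, the geodesics in part 3 of theorem 10 compress areas by a factor of order $\sigma^2$. It would be interesting to locate the transition from merging to vanishing numerically, for instance with the adaptive space-time meshes proposed in [4].
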